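\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Optimal control in chemotaxis-consumption: a short proof]{A short proof of the existence of optimal controls for a chemotaxis-consumption model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the controlled chemotaxis-consumption model
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+f\,v\,1_{\Omega_c},$$
with $s\ge1$ and Neumann conditions in a bounded $C^2$ domain of $\mathbb{R}^3$. The initial data are nonnegative, with finite energy and bounded $v(0)$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho showed, for somewhat more regular domains and data, that a tracking functional attains its minimum when $f$ ranges over a ball of $L^q$, $q>5/2$, and $(u,v)$ over the weak solutions satisfying an energy inequality. We give a short, self-contained proof of their theorem, including the existence of such solutions. We use a truncated model whose solutions satisfy the final energy inequality unchanged. One computation establishes this for all $s\ge1$, and one compactness lemma then yields both the weak solutions and the optimal control.
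\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^3$ be a bounded domain with boundary $\Gamma$ and outward normal $\eta$, let $T>0$, and set $Q=(0,T)\times\Omega$. We study cells of density $u$ that are attracted by a chemical of concentration $v$, which they consume. A control $f$, of either sign, acts on the chemical in a subdomain $\Omega_c\subset\Omega$. For a fixed $s\ge1$, the system reads
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad
\partial_t v-\Delta v=-u^sv+fv1_{\Omega_c}\quad\text{in }Q,\\[4pt]
\partial_\eta u|_\Gamma=\partial_\eta v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0.
\end{array}\right.
\end{equation}

We first recall some results for $f=0$. When $s=1$, the theory rests on an energy combining $\int u\ln u$ and $\int|\nabla\sqrt v|^2$, which goes back to Duan, Lorz and Markowich \cite{DLM} and Winkler \cite{W}. It gives global weak solutions in convex $3D$ domains \cite{TW,W}, and the boundary term that appears without convexity is handled by a trace inequality in \cite{JWZ}. Lankeit and Winkler \cite{LW} give a concise construction of weak solutions in smooth domains of any dimension. For smooth domains and smooth compatible data, global classical solutions are obtained in the recent preprint \cite{SWY}, still with $s=1$. General powers $s\ge1$ are treated in \cite{VG} by means of the variable $z=\sqrt{v+\alpha^2}$; see also \cite{BPG} for a time-discrete scheme with fluid coupling.

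As for optimal control in $3D$ domains, the works \cite{LV,GVstrong} impose a regularity criterion on the states and derive optimality conditions. In \cite{GV}, Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho dispense with such a criterion. They prove that an optimal solution exists among the weak solutions of \eqref{P} that satisfy an energy inequality and whose controls lie in a ball of $L^q$. Most of their proof serves to show that this admissible set is nonempty. It uses mollified data, an auxiliary linear problem with maximal $L^q$ regularity, and truncated energies whose convergence has to be proved. The energy estimate is split into the cases $s=1$, $1<s<2$ and $s\ge2$, the passage to the limit is split into two cases, and several steps are referred to \cite{VG}. We know of no other proof.

Our objective is a simpler proof of that theorem. We keep the energy and the variable $z$ of \cite{GV,VG}, which are part of the statement, and the usual scheme of approximation and compactness. The simplification comes from three changes.
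\begin{enumerate}[(i)]
\item \emph{The truncation leaves the energy inequality unchanged.} We switch off chemotaxis at the density $u=m$, as in the volume-filling model of Hillen and Painter \cite{HP}. We match the consumption rate to this cutoff, as is done for other regularizations in \cite{W,LW}. The cutoff is chosen so that the matched rate stays above $\frac23u^s$. The approximate solutions are then bounded, come from one application of Schauder's theorem in $L^2$, and satisfy the very inequality that defines the admissible set. No data are mollified and no truncated energy appears.
\item \emph{One computation covers all $s\ge1$.} The three cases in \cite{GV} reflect the behavior of the entropy at $u=0$. The inequality allows an additive constant, so we may change the entropy by a bounded function. Replacing it by a parabola on $[0,1]$ removes both its singularity and its degeneracy.
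\item \emph{There is a single passage to the limit.} By (i), approximate solutions and minimizing sequences satisfy the same hypotheses, and one lemma treats both.
\end{enumerate}
In addition, Duhamel's formula replaces the auxiliary linear problem. We use no result from the chemotaxis literature; the classical facts that we need are stated in Section \ref{sec:prelim}.

\subsection{Main results}

Define
$$g(u)=(u+1)\ln(u+1)-u\quad\text{if }s=1,\qquad g(u)=\frac{u^s}{s(s-1)}\quad\text{if }s>1.$$
Throughout the paper we assume that
\begin{equation}\label{H}
\begin{gathered}
\Gamma\text{ is of class }C^2,\qquad 5/2<q<\infty,\\
u^0,v^0\ge0,\qquad g(u^0)\in L^1(\Omega),\qquad v^0\in H^1(\Omega)\cap L^\infty(\Omega),
\end{gathered}
\end{equation}
and we fix a number $N\ge\|v^0\|_{L^\infty(\Omega)}$. Controls belong to $L^q(Q_c)$, where $Q_c=(0,T)\times\Omega_c$. We extend them by zero to $Q$ and omit the factor $1_{\Omega_c}$. The closed ball of radius $M$ in $L^q(Q_c)$ is denoted by $B_q(M)$.

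Let $r=\min\{2,\,5s/(3+s)\}$, let $r'$ be its conjugate exponent, and let $H^2_\eta=\{w\in H^2(\Omega):\partial_\eta w|_\Gamma=0\}$. The state spaces are
\begin{align*}
X_u=\big\{u\in{}&L^\infty(0,T;L^s(\Omega))\cap L^{5s/3}(Q):\\
&\nabla u\in L^r(Q),\ \partial_tu\in L^r(0,T;W^{1,r'}(\Omega)')\big\},\\
X_v=\big\{v\in{}&L^\infty(Q)\cap L^\infty(0,T;H^1(\Omega))\cap L^2(0,T;H^2_\eta):\\
&\nabla v\in L^4(Q),\ \partial_tv\in L^{5/3}(Q)\big\}.
\end{align*}

\begin{definition}[\bf Weak solution]\label{def:weak}
A weak solution of \eqref{P} is a pair of nonnegative functions $(u,v)\in X_u\times X_v$ that takes the initial values, satisfies the $v$-equation a.e.\ in $Q$ and, for a.e.\ $t$, satisfies
$$\langle\partial_tu,\varphi\rangle+\int_\Omega\nabla u\cdot\nabla\varphi=\int_\Omega u\nabla v\cdot\nabla\varphi\qquad\forall\,\varphi\in W^{1,r'}(\Omega).$$
\end{definition}

This is the notion of \cite{GV}, with the ranges $s<2$ and $s\ge2$ merged by means of $r$. For $s\ge2$ the test functions are in $H^1(\Omega)$, as the regularity of $\partial_tu$ requires. The initial values make sense because $(u,v)$ is continuous in time with values in $W^{1,r'}(\Omega)'\times L^{5/3}(\Omega)$, and $L^s(\Omega)\subset W^{1,r'}(\Omega)'$ by Sobolev's embedding.

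Given $\alpha,\beta>0$, put $z=\sqrt{v+\alpha^2}$. The energy and the dissipation of $(u,v)$ are
\begin{align*}
E(t)&=\frac s4\int_\Omega g(u(t))+\frac12\int_\Omega|\nabla z(t)|^2,\\
\mathcal D(t_1,t_2)&=\int_{t_1}^{t_2}\!\!\int_\Omega\Big(\beta|\nabla(u+1)^{s/2}|^2+\frac14u^s|\nabla z|^2+\beta|D^2z|^2+\beta\frac{|\nabla z|^4}{z^2}\Big).
\end{align*}
We say that $(u,v)$ satisfies the \emph{energy inequality with constant $K$} if
\begin{equation}\label{EI}
E(t_2)+\mathcal D(t_1,t_2)\le E(t_1)+K
\end{equation}
holds for a.e.\ $t_1<t_2$ in $(0,T)$, and also for $t_1=0$ and a.e.\ $t_2$. Here $E(0)$ always denotes the energy of $(u^0,v^0)$, which is finite by \eqref{H}.

\begin{theorem}[\bf Weak solutions with energy inequality]\label{thm:weak}
Assume \eqref{H}, and let $0<\alpha\le(12s)^{-1/2}$ and $0<\beta\le2^{-s-3}/s$. There is $C_*=C_*(\Omega,T,s,q)>0$ such that, with
$$\mathcal K(M)=C_*(1+N)^3\exp(C_*M^q),$$
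the following holds. For each $f\in L^q(Q_c)$, problem \eqref{P} has a weak solution satisfying the energy inequality with constant $\mathcal K(\|f\|_{L^q(Q)})$. If $s>1$, then for $t_1=0$ and for a.e.\ $t_1$ the inequality holds for every $t_2\in(t_1,T]$.
\end{theorem}

Fix such $\alpha$, $\beta$ and $\mathcal K$. Given targets $u_d\in L^{5s/3}(Q)$, $v_d\in L^2(Q)$ and weights $\gamma_u,\gamma_v,\gamma_f>0$, the cost is defined on $Y=L^{5s/3}(Q)\times L^2(Q)\times L^q(Q_c)$ by
$$J(u,v,f)=\frac{3\gamma_u}{5s}\|u-u_d\|_{L^{5s/3}(Q)}^{5s/3}+\frac{\gamma_v}2\|v-v_d\|_{L^2(Q)}^2+\frac{\gamma_f}q\|f\|_{L^q(Q)}^q.$$
The admissible set $S_{ad}^M$ consists of the triples $(u,v,f)$ such that $f\in B_q(M)$ and $(u,v)$ is a weak solution of \eqref{P} with control $f$ satisfying the energy inequality with constant $\mathcal K(M)$. The main theorem is the following.

\begin{theorem}[\bf Existence of an optimal control]\label{thm:main}
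Assume \eqref{H}. For every $M>0$, the set $S_{ad}^M$ is nonempty and $J$ attains its minimum on it.
\end{theorem}

We also recover the comparison with the problem in which the controls are unrestricted. Let $S_{ad}^E$ be defined like $S_{ad}^M$, but with arbitrary $f\in L^q(Q_c)$ and with the constant $\mathcal K(\|f\|_{L^q(Q)})$. Write $J_{inf}^E=\inf_{S_{ad}^E}J$.

\begin{theorem}\label{thm:comp}
Assume \eqref{H}. If $M>0$ and $M^q\ge\frac q{\gamma_f}J_{inf}^E$, then $\min_{S_{ad}^M}J\le J_{inf}^E$.
\end{theorem}

\begin{remark}
These statements contain the three main theorems of \cite{GV}. There $\Gamma$ is of class $C^{2,1}$, $v^0\in W^{2-2/q,q}(\Omega)$, and $u^0\in L^s(\Omega)$ if $s>1$ or $u^0\in L^{1+\varepsilon}(\Omega)$ if $s=1$. These hypotheses imply \eqref{H}, since $W^{2-2/q,q}(\Omega)\subset H^1(\Omega)\cap L^\infty(\Omega)$ for $q>5/2$. With $N=C\|v^0\|_{W^{2-2/q,q}(\Omega)}$, our $\mathcal K$ has the form required in \cite{GV}; in particular it is continuous, increasing and independent of $u^0$.

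The values of $\alpha$, $\beta$ and $\mathcal K$ are left unspecified in \cite{GV}. In Theorem \ref{thm:main}, our values serve only to ensure that $S_{ad}^M\ne\emptyset$. The proof gives a minimizer for any other $\alpha,\beta>0$ and $\mathcal K$ for which this set is nonempty. As in \cite{GV}, we do not claim that $J_{inf}^E$ is attained in $S_{ad}^E$.
\hfill$\square$
\end{remark}

Section \ref{sec:prelim} collects the tools. Section \ref{sec:exist} contains the truncation, the energy estimate, the compactness lemma and the proof of Theorem \ref{thm:weak}. Theorems \ref{thm:main} and \ref{thm:comp} are deduced in Section \ref{sec:opt}.

\section{Preliminary results}\label{sec:prelim}

The first two lemmas are classical. Set
\begin{align*}
W&=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)'),\\
V&=L^2(0,T;H^2_\eta)\cap H^1(0,T;L^2(\Omega)).
\end{align*}

\begin{lemma}[\bf Heat equation with Neumann conditions \cite{LM,G,D}]\label{lem:heat}
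\
\begin{enumerate}[\rm(a)]
\item Given $w(0)\in L^2(\Omega)$ and $F\in L^2(Q)^3$, the problem
$$\langle\partial_tw,\varphi\rangle+\int_\Omega\nabla w\cdot\nabla\varphi=\int_\Omega F\cdot\nabla\varphi\qquad\forall\,\varphi\in H^1(\Omega)$$
has a unique solution $w\in W$, which depends linearly and continuously on the data. For any $w\in W$ and any $\Phi\in C^1(\mathbb{R})$ with $\Phi'$ Lipschitz, $\int_\Omega\Phi(w)$ is absolutely continuous on $[0,T]$, with derivative $\langle\partial_tw,\Phi'(w)\rangle$.
\item Given $w(0)\in H^1(\Omega)$ and $h\in L^2(Q)$, the equation $\partial_tw-\Delta w=h$ has a unique solution $w\in V$, which depends linearly and continuously on the data. For any $w\in V$, $\frac12\int_\Omega|\nabla w|^2$ is absolutely continuous on $[0,T]$, with derivative $-\int_\Omega\partial_tw\,\Delta w$.
\item The Neumann heat semigroup $e^{t\Delta}$ preserves positivity, is contractive on every $L^p(\Omega)$, and satisfies $\|e^{t\Delta}h\|_{L^\infty(\Omega)}\le Ct^{-3/(2q)}\|h\|_{L^q(\Omega)}$ for $0<t\le T$.
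\end{enumerate}
\end{lemma}

\begin{lemma}[\bf Interpolation and compactness \cite{N,S,LM}]\label{lem:tools}
\
\begin{enumerate}[\rm(a)]
\item (Gagliardo--Nirenberg) The space $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ embeds in $L^{10/3}(Q)$, and $\|\nabla w\|_{L^4(\Omega)}^2\le C\|w\|_{L^\infty(\Omega)}\|w\|_{H^2(\Omega)}$.
\item (Aubin--Lions) Let $B_0\subset B\subset B_1$ be Banach spaces, the first embedding compact and the second continuous, and let $1\le p<\infty$. A bounded sequence in $L^p(0,T;B_0)$ whose time derivatives are bounded in $L^1(0,T;B_1)$ is relatively compact in $L^p(0,T;B)$.
\item (Vitali) If $w_n$ is bounded in $L^p(Q)$, $1<p<\infty$, and $w_n\to w$ a.e., then $w_n\to w$ weakly in $L^p(Q)$ and strongly in $L^1(Q)$.
\item If a reflexive Banach space $B$ embeds continuously in a Banach space $B_1$, every function in $L^\infty(0,T;B)\cap C([0,T];B_1)$ is weakly continuous from $[0,T]$ into $B$.
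\end{enumerate}
\end{lemma}

The next inequality is a variant of those in \cite[Lemma 3.3]{W} and \cite[Lemmas 3.2 and 3.3]{LW}. We include a proof.

\begin{lemma}\label{lem:hess}
There is $C_\Omega>0$ such that every $z\in H^2_\eta$ with $\inf z>0$ satisfies
$$\int_\Omega\Big(|\Delta z|^2+\frac{|\nabla z|^2}z\Delta z\Big)\ge\int_\Omega\Big(\frac14|D^2z|^2+\frac18\frac{|\nabla z|^4}{z^2}-C_\Omega|\nabla z|^2\Big).$$
\end{lemma}

\begin{proof}[\bf Proof]
Since $\partial_\eta z=0$ and $\Gamma$ is $C^2$, we have $\int_\Omega|D^2z|^2\le\int_\Omega|\Delta z|^2+C\int_\Gamma|\nabla z|^2$ by \cite[Theorem 3.1.1.1]{G}. The trace inequality $\int_\Gamma w^2\le\delta\int_\Omega|\nabla w|^2+C_\delta\int_\Omega w^2$, applied to the components of $\nabla z$ with $\delta$ small, gives
\begin{equation}\label{reilly}
\int_\Omega|\Delta z|^2\ge\frac34\int_\Omega|D^2z|^2-C_\Omega\int_\Omega|\nabla z|^2.
\end{equation}
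Next, by the product rule,
$$2\frac{|\nabla z|^2}z\Delta z=\nabla\cdot\Big(\frac{|\nabla z|^2}z\nabla z\Big)+\frac{|\nabla z|^4}{z^2}+\frac1z\,D^2z:\big(|\nabla z|^2I-2\nabla z\otimes\nabla z\big).$$
The field under the divergence is in $W^{1,1}(\Omega)$, because $\nabla z\in H^1(\Omega)\subset L^6(\Omega)$, and its normal trace vanishes. The matrix in the last bracket is $|\nabla z|^2$ times a reflection, so its Euclidean norm is $\sqrt3\,|\nabla z|^2$. By Young's inequality, the last term is at least $-|D^2z|^2-\frac34|\nabla z|^4/z^2$. Hence
$$\int_\Omega\frac{|\nabla z|^2}z\Delta z\ge\frac18\int_\Omega\frac{|\nabla z|^4}{z^2}-\frac12\int_\Omega|D^2z|^2,$$
and it remains to add \eqref{reilly}.
\end{proof}

\section{Existence for the controlled problem}\label{sec:exist}

For an integer $m\ge1$ and $0\le u\le m$, let
$$\chi_m(u)=1-\Big(\frac um\Big)^{2s},\qquad c_m(u)=u^s\Big(1-\frac13\Big(\frac um\Big)^{2s}\Big).$$
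With the convention that $u^{s-1}\equiv1$ when $s=1$, these functions satisfy
\begin{equation}\label{cutoff}
0\le\chi_m\le1,\qquad\chi_m(m)=0,\qquad c_m'=s\,u^{s-1}\chi_m,\qquad\tfrac23u^s\le c_m\le u^s.
\end{equation}
Our truncated problem is
\begin{equation}\label{Pm}
\left\{\begin{array}{l}
\partial_tu-\Delta u=-\nabla\cdot(\chi_m(u)\,u\nabla v),\quad\partial_tv-\Delta v=(f-c_m(u))\,v,\\[4pt]
\partial_\eta u|_\Gamma=\partial_\eta v|_\Gamma=0,\quad u(0)=\min\{u^0,m\},\quad v(0)=v^0.
\end{array}\right.
\end{equation}
Its weak solutions are defined as in Definition \ref{def:weak}, with the additional requirement $u\le m$. Setting $\chi_\infty=1$ and $c_\infty(u)=u^s$, we regard \eqref{P} as the case $m=\infty$.

\subsection{An upper bound for the chemical concentration}

\begin{lemma}\label{lem:sup}
Let $f\in B_q(M)$. Let $v\in L^2(0,T;H^2_\eta)$ be nonnegative, with $\partial_tv\in L^{5/3}(Q)$ and $v(0)=v^0$. If $\partial_tv-\Delta v\le|f|\min\{v,k\}$ for some $k\in[0,\infty)$, then
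$$v\le L(M):=2N\exp(C_0M^q),\qquad C_0=C_0(\Omega,T,q).$$
In particular, this bound holds for every weak solution of \eqref{Pm} with $m\le\infty$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $\phi(t)=\|v(t)\|_{L^\infty(\Omega)}$. Duhamel's formula in $L^{5/3}(\Omega)$, Lemma \ref{lem:heat}(c) and H\"older's inequality give
\begin{align*}
\phi(t)&\le N+C\int_0^t(t-\tau)^{-3/(2q)}\|f(\tau)\|_{L^q(\Omega)}\min\{\phi(\tau),k\}\,d\tau\\
&\le N+C\Big(\int_0^t\|f(\tau)\|_{L^q(\Omega)}^q\min\{\phi(\tau),k\}^q\,d\tau\Big)^{1/q}.
\end{align*}
Here we used $\frac3{2q}\cdot\frac q{q-1}<1$, which is the condition $q>5/2$. Thus $\phi$ is bounded and $\phi(t)^q\le(2N)^q+C\int_0^t\|f\|_{L^q(\Omega)}^q\phi^q\,d\tau$. Gronwall's lemma gives the bound. For a weak solution of \eqref{Pm}, take $k=\|v\|_{L^\infty(Q)}$.
\end{proof}

\subsection{Solvability of the truncated problem}

\begin{lemma}\label{lem:trunc}
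For $m<\infty$ and $f\in B_q(M)$, problem \eqref{Pm} has a weak solution $(u,v)\in W\times V$.
\end{lemma}

\begin{proof}[\bf Proof]
Write $L=L(M)$ and let $\pi_k$ be the projection of $\mathbb{R}$ onto $[0,k]$. The functions $a(\xi)=\chi_m(\pi_m\xi)\,\pi_m\xi$ and $c(\xi)=c_m(\pi_m\xi)$ are bounded and continuous on $\mathbb{R}$, and $a$ vanishes outside $(0,m)$. Given $(\hat u,\hat v)\in L^2(Q)^2$, use Lemma \ref{lem:heat}(b) and then (a) to solve
$$\partial_tv-\Delta v=(f-c(\hat u))\,\pi_L\hat v,\qquad\partial_tu-\Delta u=-\nabla\cdot(a(\hat u)\nabla v),$$
with the initial and boundary conditions of \eqref{Pm}. The map $(\hat u,\hat v)\mapsto(u,v)$ is continuous on $L^2(Q)^2$ by dominated convergence. Its range is bounded in $W\times V$, hence relatively compact in $L^2(Q)^2$. By Schauder's theorem it has a fixed point $(u,v)$.

Test the equations with $u-\pi_mu$ and $\min\{v,0\}$, respectively. The right-hand sides contribute nothing, because $a(u)=0$ where $u\notin[0,m]$ and $\pi_Lv=0$ where $v<0$. By the chain rule of Lemma \ref{lem:heat}(a), the integrals $\int_\Omega(u-\pi_mu)^2$ and $\int_\Omega\min\{v,0\}^2$ are nonincreasing. They vanish at $t=0$, so $0\le u\le m$ and $v\ge0$. Lemma \ref{lem:sup} with $k=L$ gives $v\le L$. The projections are therefore inactive and $(u,v)$ solves \eqref{Pm}. Finally, $u\in X_u$ because $u$ is bounded and $r\le2$, and $v\in X_v$ by Lemmas \ref{lem:heat}(b) and \ref{lem:tools}(a).
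\end{proof}

\subsection{The energy inequality}

\begin{lemma}[\bf Energy inequality for all $\boldsymbol{s\ge1}$]\label{lem:energy}
Let $\alpha$ and $\beta$ be as in Theorem \ref{thm:weak}. If $C_*=C_*(\Omega,T,s,q)$ is large enough, the solution given by Lemma \ref{lem:trunc} satisfies the energy inequality \eqref{EI} with constant $\mathcal K(M)$.
\end{lemma}

\begin{proof}[\bf Proof]
{\bf Step 1 (The entropy).} Let $G\in C^2(\mathbb{R})$ be equal to $g$ on $[1,\infty)$ and to the second-order Taylor polynomial of $g$ at $1$ on $(-\infty,1]$. Then $G-g$ is bounded on $[0,\infty)$. For $u\ge0$, the function $\rho=G''(u)=g''(\max\{u,1\})$ satisfies
\begin{equation}\label{rho}
\rho\ge2^{-s}(1+u)^{s-2},\qquad u^2\rho\le1+u^s,\qquad(u\rho-u^{s-1})^2\le2\rho.
\end{equation}
Indeed, for $u\le1$ we have $\rho=1$ if $s>1$ and $\rho=\frac12$ if $s=1$, and both $u\rho$ and $u^{s-1}$ lie in $[0,1]$. For $u\ge1$ we have $\rho=u^{s-2}$ if $s>1$, while $\rho=1/(1+u)$ and $u\rho-1=-\rho$ if $s=1$.

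\medskip
\noindent{\bf Step 2 (Testing the equations).} Since $u\in W$ is bounded, we may test its equation with $\frac s4G'(u)$. As $\nabla v=2z\nabla z$, this gives
\begin{equation}\label{testu}
\frac d{dt}\,\frac s4\int_\Omega G(u)+\frac s4\int_\Omega\rho|\nabla u|^2=\frac s2\int_\Omega\chi_m(u)\,u\rho z\,\nabla u\cdot\nabla z.
\end{equation}
Since $v\in V$ and $\nabla v\in L^4(Q)$, we have $z\in V$. Moreover $\alpha^2\le z^2\le1+L(M)$ and
$$\partial_tz-\Delta z-\frac{|\nabla z|^2}z=\frac12(f-c_m(u))\,b,\qquad b:=z-\frac{\alpha^2}z\in[0,z].$$
Multiply by $-\Delta z$ and integrate the consumption term by parts, which is allowed because $c_m(u)b\in H^1(\Omega)$ for a.e.\ $t$. Using the formula for $c_m'$ in \eqref{cutoff}, we get
\begin{equation}\label{testz}
\begin{aligned}
&\frac d{dt}\,\frac12\int_\Omega|\nabla z|^2+\int_\Omega\Big(|\Delta z|^2+\frac{|\nabla z|^2}z\Delta z\Big)+\frac12\int_\Omega c_m(u)\Big(1+\frac{\alpha^2}{z^2}\Big)|\nabla z|^2\\
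&\qquad=-\frac s2\int_\Omega\chi_m(u)\,u^{s-1}b\,\nabla u\cdot\nabla z-\frac12\int_\Omega fb\,\Delta z.
\end{aligned}
\end{equation}
Set $\widetilde E=\frac s4\int_\Omega G(u)+\frac12\int_\Omega|\nabla z|^2$ and $R=u\rho z-u^{s-1}b$. Adding \eqref{testu} and \eqref{testz}, and using Lemma \ref{lem:hess}, $0\le\chi_m\le1$ and $c_m\ge\frac23u^s$, we obtain
\begin{equation}\label{sum}
\begin{aligned}
&\frac{d\widetilde E}{dt}+\int_\Omega\Big(\frac s4\rho|\nabla u|^2+\frac13u^s|\nabla z|^2+\frac14|D^2z|^2+\frac18\frac{|\nabla z|^4}{z^2}\Big)\\
&\qquad\le\int_\Omega\Big(\frac s2|R||\nabla u||\nabla z|+\frac12|f|\,z\,|\Delta z|+C_\Omega|\nabla z|^2\Big).
\end{aligned}
\end{equation}

\medskip
\noindent{\bf Step 3 (Absorption).} We have $R=(u\rho-u^{s-1})\,b+(\alpha^2/z)\,u\rho$. By \eqref{rho} and $\alpha\le z$,
$$R^2\le4\rho z^2+2\alpha^2\rho\,(1+u^s)\le\rho\,(6z^2+2\alpha^2u^s).$$
Young's inequality and $|\Delta z|\le\sqrt3\,|D^2z|$ now give
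\begin{align*}
\frac s2|R||\nabla u||\nabla z|&\le\frac s8\rho|\nabla u|^2+s\alpha^2u^s|\nabla z|^2+3sz^2|\nabla z|^2,\\
\frac12|f|\,z\,|\Delta z|&\le\frac18|D^2z|^2+\frac32z^2f^2,\\
(C_\Omega+3sz^2)|\nabla z|^2&\le\frac1{16}\frac{|\nabla z|^4}{z^2}+4z^2(C_\Omega+3sz^2)^2.
\end{align*}
Insert these in \eqref{sum}. Since $s\alpha^2\le\frac1{12}$, we find, with $C=C(\Omega,s)$,
\begin{align*}
&\frac{d\widetilde E}{dt}+\int_\Omega\Big(\frac s8\rho|\nabla u|^2+\frac14u^s|\nabla z|^2+\frac18|D^2z|^2+\frac1{16}\frac{|\nabla z|^4}{z^2}\Big)\\
&\qquad\le C(1+L(M))^3\big(1+\|f(t)\|_{L^2(\Omega)}^2\big).
\end{align*}
The integrand on the left dominates that of $\mathcal D$, because $\beta\le\frac1{16}$ and, by \eqref{rho}, $\frac s8\rho|\nabla u|^2\ge2^{-s-1}s^{-1}|\nabla(u+1)^{s/2}|^2$.

Integrate over $(t_1,t_2)$ and replace $G$ by $g$, at a cost of at most $\frac s2|\Omega|\max_{[0,1]}|G-g|$. For $t_1=0$, use also $g(\min\{u^0,m\})\le g(u^0)$. This proves \eqref{EI} with the constant $C(1+L(M))^3(1+M^2)$, where $C=C(\Omega,T,s,q)$. That constant is at most $\mathcal K(M)$ if $C_*$ is large.
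\end{proof}

\subsection{Uniform estimates and passage to the limit}

In the next lemma $\alpha,\beta>0$ are arbitrary, and the choice $m_n=\infty$ for all $n$ is allowed.

\begin{lemma}[\bf Compactness]\label{lem:compact}
Let $m_n\to\infty$, let $K_n\to K<\infty$, and let $f_n$ be bounded in $L^q(Q_c)$. Let $(u_n,v_n)$ be a weak solution of \eqref{Pm}, with $m=m_n$ and control $f_n$, satisfying the energy inequality with constant $K_n$. Then a subsequence of $(u_n,v_n,f_n)$ converges weakly in $Y$ to a triple $(u,v,f)$, where $(u,v)$ is a weak solution of \eqref{P} with control $f$ satisfying the energy inequality with constant $K$.
\end{lemma}

\begin{proof}[\bf Proof]
Write $y_n=(u_n+1)^{s/2}$ and $z_n=\sqrt{v_n+\alpha^2}$, and let $E_n$ and $\mathcal D_n$ be the energy and the dissipation of $(u_n,v_n)$.

\medskip
\noindent{\bf Step 1 (Bounds).} By Lemma \ref{lem:sup}, $v_n$ and $z_n$ are bounded in $L^\infty(Q)$. By \eqref{EI} with $t_1=0$, $E_n$ is bounded in $L^\infty(0,T)$, and the four quantities
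\begin{equation}\label{four}
\nabla y_n,\qquad u_n^{s/2}\nabla z_n,\qquad D^2z_n,\qquad|\nabla z_n|^2/z_n
\end{equation}
are bounded in $L^2(Q)$. Since $y_n^2\le C(1+g(u_n))$, Lemma \ref{lem:tools}(a) applied to $y_n$ shows that $u_n$ is bounded in $L^\infty(0,T;L^s(\Omega))\cap L^{5s/3}(Q)$. In particular, $c_{m_n}(u_n)v_n$ is bounded in $L^{5/3}(Q)$. The $v_n$-equation and the identities
$$\nabla v_n=2z_n\nabla z_n,\qquad D^2v_n=2z_nD^2z_n+2\nabla z_n\otimes\nabla z_n$$
then show that $v_n$ is bounded in $X_v$. The two fluxes in the $u_n$-equation satisfy
$$|\nabla u_n|+|\chi_{m_n}(u_n)u_n\nabla v_n|\le(1+u_n)^{1-s/2}\Big(\frac2s|\nabla y_n|+y_n|\nabla v_n|\Big).$$
The last factor is bounded in $L^2(Q)$. The factor $(1+u_n)^{1-s/2}$ is at most $1$ if $s\ge2$, and is bounded in $L^{10s/(6-3s)}(Q)$ otherwise. By H\"older's inequality both fluxes are bounded in $L^r(Q)$. Hence, by its equation, $u_n$ is bounded in $X_u$.

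\medskip
\noindent{\bf Step 2 (The equations).} Apply Lemma \ref{lem:tools}(b) to $u_n$ with $W^{1,r}(\Omega)\subset L^r(\Omega)\subset W^{1,r'}(\Omega)'$, and to $v_n$ with $H^2(\Omega)\subset H^1(\Omega)\subset L^{5/3}(\Omega)$. Along a subsequence,
$$(u_n,v_n,\nabla v_n)\to(u,v,\nabla v)\ \text{ a.e. in }Q,\qquad v_n\to v\ \text{ in }L^2(Q),$$
and $f_n\rightharpoonup f$ in $L^q(Q_c)$. By Step 1, $(u,v)\in X_u\times X_v$, with weak or weak* convergence in each of the spaces that define $X_u$ and $X_v$. The one exception is $L^\infty(0,T;L^1(\Omega))$ when $s=1$, where the bound passes to $u$ by Fatou's lemma. Clearly $u,v\ge0$.

Since $m_n\to\infty$, Lemma \ref{lem:tools}(c) gives
$$\chi_{m_n}(u_n)u_n\nabla v_n\rightharpoonup u\nabla v\ \text{ in }L^r(Q),\qquad c_{m_n}(u_n)v_n\rightharpoonup u^sv\ \text{ in }L^{5/3}(Q).$$
Also $f_nv_n\rightharpoonup fv$ in $L^1(Q)$, so both equations pass to the limit. The weak convergence of $(u_n,v_n)$ and of its time derivative implies that $(u_n,v_n)(0)\rightharpoonup(u,v)(0)$ in $W^{1,r'}(\Omega)'\times L^{5/3}(\Omega)$. As $\min\{u^0,m_n\}\to u^0$ in $L^s(\Omega)$, the pair $(u,v)$ is a weak solution of \eqref{P}.

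\medskip
\noindent{\bf Step 3 (The inequality).} The functions $g(u_n)\le C(1+u_n)^{4s/3}$ and $|\nabla z_n|^2$ are bounded in $L^{5/4}(Q)$ and converge a.e., hence in $L^1(Q)$. Thus $E_n\to E$ in $L^1(0,T)$, and a.e.\ along a further subsequence. By our convention, $E_n(0)=E(0)$.

Each quantity in \eqref{four} converges weakly in $L^2(Q)$ to its counterpart for $(u,v)$. For the second and fourth this follows from a.e.\ convergence. The first and third are derivatives of $y_n$ and $z_n$, which converge in $L^1(Q)$. Therefore $\mathcal D(t_1,t_2)\le\liminf_n\mathcal D_n(t_1,t_2)$ for all $t_1<t_2$. Discarding countably many null sets of times, we pass to the limit in \eqref{EI}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:weak}]
Let $M=\|f\|_{L^q(Q)}$. Lemmas \ref{lem:trunc} and \ref{lem:energy} provide a sequence to which Lemma \ref{lem:compact} applies with $m_n=n$, $f_n=f$ and $K_n=\mathcal K(M)$. The limit is the required solution.

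If $s>1$, Lemma \ref{lem:tools}(d) shows that $(u,z)$ is weakly continuous from $[0,T]$ into $L^s(\Omega)\times H^1(\Omega)$; note that $z$, a Lipschitz function of $v$, belongs to $C([0,T];L^{5/3}(\Omega))$. Hence $E$ is lower semicontinuous on $[0,T]$. Since $\mathcal D(t_1,\cdot)$ is continuous, \eqref{EI} extends from a.e.\ $t_2$ to every $t_2\in(t_1,T]$. This argument applies to any weak solution satisfying the energy inequality.
\end{proof}

\section{Existence of an optimal control}\label{sec:opt}

The functional $J$ is nonnegative, convex and continuous on $Y$, hence weakly lower semicontinuous.

\subsection{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:weak} with $f=0$ shows that $S_{ad}^M\ne\emptyset$, because $\mathcal K(0)\le\mathcal K(M)$. Take a minimizing sequence in $S_{ad}^M$ and apply Lemma \ref{lem:compact} with $m_n=\infty$ and $K_n=\mathcal K(M)$. Since $B_q(M)$ is weakly closed, the limit $(\overline u,\overline v,\overline f)$ belongs to $S_{ad}^M$. By lower semicontinuity, $J(\overline u,\overline v,\overline f)\le\inf_{S_{ad}^M}J$, so this triple is optimal. \qed

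\subsection{Proof of Theorem \ref{thm:comp}}

The set $S_{ad}^E$ is nonempty by Theorem \ref{thm:weak}. Let $(u_n,v_n,f_n)$ be a minimizing sequence in it. From $\|f_n\|_{L^q(Q)}^q\le\frac q{\gamma_f}J(u_n,v_n,f_n)$ we get $\limsup_n\|f_n\|_{L^q(Q)}\le M$. Apply Lemma \ref{lem:compact} with $m_n=\infty$ and
$$K_n=\mathcal K\big(\max\{M,\|f_n\|_{L^q(Q)}\}\big)\longrightarrow\mathcal K(M).$$
The limit belongs to $S_{ad}^M$, and its cost is at most $J_{inf}^E$. \qed

\end{document}
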